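# Asymptotically Exact Prediction Intervals for Treatment Policies with an Estimated Point of Impact

Claude

*Autonomous unpublished manuscript*

**Abstract:** McKeague and Qian (2014) gave prediction intervals for the mean outcome under a treatment policy estimated from functional predictors. Their theorem requires the best-fitting model to be unique and almost never indifferent between the treatments. We remove both requirements for unpenalized least squares fits that are linear apart from one feature, which may be selected from a continuum. Under moment, nondegeneracy, entropy and anti-concentration conditions, we construct randomized intervals whose coverage tends to exactly the nominal level, uniformly over distributions. The policy is fitted to the whole sample and is not altered. Under an additional corner condition, the width is uniformly of order $n^{-1/2}$ in probability, and the original intervals are recovered asymptotically in the regular case. We verify this condition for the continuous-time point impact model over a family of Gaussian trials with nondifferentiable predictors. We also verify it for direct value search over policy classes with polynomial bracketing numbers, when conditional second moments are bounded.

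*Key words and phrases:* Empirical processes, functional data analysis, nonregular inference, selective inference, Stein's equation.

## 1. Introduction

A trial that records an image, a spectrum or an expression profile for each patient can be used twice: to find a feature of the profile on which to base treatment, and to estimate how well the resulting policy will work. The second use is delicate when the evidence for the feature is weak. The selected feature and the recommended treatment then depend largely on noise, and the same noise enters the assessment.

McKeague and Qian (2014, Theorem 2) showed that this difficulty vanishes asymptotically if the best-fitting parameter $\theta_0$ is unique and the fitted treatment effect $f_{\theta_0}(X)$ is almost surely nonzero. The latter property is called decisiveness. These conditions exclude a trial with no treatment effect, and a trial in which two locations on the profile predict equally well. Inference for functional predictors without decisiveness was left as an open problem. In this paper we seek intervals that need neither condition, yet keep both the exact limiting coverage and the $n^{-1/2}$ width.

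Early work on this nonregularity concerned finite-dimensional linear rules. Laber and Murphy (2011) bootstrap upper and lower bounds on the assessment error. Their intervals are valid under local alternatives but can be conservative. Chakraborty, Laber and Zhao (2014) use an $m$-out-of-$n$ bootstrap. Normal limits have been obtained for other targets, including the optimal value (Luedtke and van der Laan (2016)) and the best improvement available within a class (Whitehouse, Brunskill and Syrgkanis (2026)). Fava (2026) treats the average value of cross-fitted policies, under a locality condition that can fail for parametric fits.

The closest work is that of Andrews, Kitagawa and McCloskey (2024). Using truncated normal calculations of the kind developed by Lee et al. (2016), they obtain uniformly asymptotically exact inference on a policy chosen from a fixed finite set. Locally simultaneous inference (Zrnic and Fithian (2024)) applies more widely but is conservative. Randomized selection (Tian and Taylor (2018); Bakshi et al. (2026)) changes what is selected. Kac–Rice methods (Taylor, Loftus and Tibshirani (2016); Green and Taylor (2025)) concern peaks of a smooth Gaussian criterion, whereas our criterion may be rough and is not the quantity being assessed. To our knowledge, no previous interval has been shown to have uniformly exact limiting coverage and $n^{-1/2}$ width for an unaltered least squares policy chosen from a continuum.

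Our approach has two ingredients. The first is a formula for the lead of the selected location over all its competitors. For rough predictors it shows that the selection is stable, in the directions that matter, however many locations are searched. The second is a Stein identity that accounts exactly for the continuously varying regression coefficients. The price of this correction depends on the number of coefficients and not on the number of locations.

Section 2 describes the models. Section 3 gives the construction and the main theorem. Examples are in Section 4, and limitations are discussed in Section 5. The assumptions and proofs are collected in the Appendix.

## 2. Estimating Treatment Policies via Indexed Regression Models

We observe $n$ independent copies of $(X,A,Y)\sim P$. Here $X$ is a profile, $Y$ is an outcome, and the treatment $A$ is uniform on $\{-1,1\}$ and independent of $X$. A policy $d$ has value $V(d)=P[(1+Ad(X))Y]$. Let $m(X)$ be a fixed working main effect, not necessarily correct, and put $\Gamma=A(Y-m(X))$. The treatment effect is $T(X)=E(\Gamma|X)$. We write $\mathbb P_n$ for the empirical distribution, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\|\cdot\|$ for the $L_2(P)$ norm.

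The working model for $T$ is

$$f_\theta(X)=\gamma^TU+\beta U_\tau,\qquad \theta=(\gamma,\beta,\tau)\in\mathbb R^{p-1}\times\mathbb R\times\mathcal T, \tag{2.1}$$

where $U$ and $U_\tau$ are known functions of $X$, and $p\ge1$ is fixed. The point impact model has $U=1$ and $U_\tau=X(\tau)$. Let $\hat\theta_n$ minimize $\mathbb P_n(\Gamma-f_\theta)^2$, and set $\hat f_n=f_{\hat\theta_n}$ and $\hat d_n=\operatorname{sign}(\hat f_n)$. The model may be misspecified. We take the minimizer to exist, and all minimizers and suprema to be measurable.

It helps to write the fit in orthonormal coordinates. Let $\mathcal J=\mathcal T\times\{-1,1\}$, with $U_j=\pm U_\tau$ for $j=(\tau,\pm1)$. If $\mathcal T$ is a single point there is no search, and we keep only the positive sign. Let $e_0=(P[UU^T])^{-1/2}U$, and let $e_j$ be the residual of $U_j$ after projection on $U$, scaled so that $\|e_j\|=1$. For $x\in\mathbb R^p\setminus\{0\}$, define

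$$\mathbf e_j=(e_0^T,e_j)^T,\quad \mu_0=P[\Gamma e_0],\quad \mu_j=P[\Gamma e_j],\quad f_j=\mu_0^Te_0+\mu_je_j,\quad d_{j,x}=\operatorname{sign}(x^T\mathbf e_j).$$

A hat means that $P$ is replaced by $\mathbb P_n$. Least squares selects an index $\hat\jmath$ maximizing $\hat\mu_j$, and

$$\hat d_n=\hat d_{\hat\jmath,\hat x},\qquad \hat x=\sqrt n(\hat\mu_0^T,\hat\mu_{\hat\jmath})^T.$$

The coefficients $\mu_0,\mu_j$ are smooth functions of the second moments of $(U,U_j,\Gamma)$. Let $\psi_0,\psi_j$ be their delta-method influence functions. In particular,

$$\psi_j=(\Gamma-\mu_0^Te_0)e_j-\tfrac12\mu_j(e_j^2+1). \tag{2.2}$$

## 3. Assessing the Estimated Policy

Let $\hat V$ be either of the estimators studied by McKeague and Qian (2014), namely the inverse probability weighted estimator or the locally efficient estimator:

$$\hat V_I(d)=\frac{\mathbb P_n[(1+Ad)Y]}{\mathbb P_n[1+Ad]},\qquad \hat V_L(d)=\mathbb P_n[Y-A\hat f_n+d\,\Gamma].$$

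At $d=d_{j,x}$, the corresponding influence functions are

$$(1+Ad)(Y-V(d))\qquad\text{and}\qquad Y-Af_j+d\,\Gamma-V(d). \tag{3.1}$$

Let $\phi_{j,x}$ be the relevant one, divided by its norm. Its sample version $\hat\phi_{j,x}$ uses $\hat d_{j,x}$ and $\hat f_j$, replaces $V(d)$ by the number that gives sample mean zero, and is divided by its empirical norm. At $(\hat\jmath,\hat x)$, this empirical norm is the usual estimated standard deviation $\hat\sigma$.

The studentized error

$$S_n=\sqrt n\,[\hat V(\hat d_n)-V(\hat d_n)]/\hat\sigma$$

need not be asymptotically normal. We construct a random critical value that it exceeds with limiting probability $a$, for $a\in\{\alpha/2,\,1/2,\,1-\alpha/2\}$ and fixed $\alpha\in(0,1)$.

Choose $\eta=\eta_n\in(0,1/2)$ with $\eta\to0$ and $\eta\log n\to\infty$. Put $\delta=e^{-1/\eta}$ and $\nu=1/\log(1/\eta)$.

**Summarizing the search.** Partition $\mathcal T$ at resolution $\delta$ as in Assumption (B2), and choose a point in each cell. Taking each cell with each available sign gives a partition of $\mathcal J$, with a set $\mathcal N$ of $N$ representatives. Define $\hat y\in\mathbb R^{p-1+N}$ by

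$$\hat y_0=\sqrt n\,\hat\mu_0,\qquad \hat y_i=\sqrt n\sup_{j\in\text{cell}(i)}\hat\mu_j+\eta\zeta_i\quad(i\in\mathcal N),$$

where the $\zeta_i$ are independent standard normal variables generated by the analyst. They play no part in $\hat d_n$. For a vector $y$ of this form and $j\in\mathcal N$, write $\Pi_jy=(y_0^T,y_j)^T$ and

$$\mathcal R_j=\{y:\ \Pi_jy\ne0,\ \ y_j>y_i\text{ for all }i\in\mathcal N\setminus\{j\}\}.$$

**Covariance between selection and assessment.** Stack $\psi_0$ and $\psi_i$, $i\in\mathcal N$, into a vector $\psi$. With $\varpi$ a fixed smooth density supported in the unit ball of $\mathbb R^p$, let

$$\kappa_j(x)=\int P[\psi\,\phi_{j,\,x/|x|+\eta u}]\,\varpi(u)\,du .$$

This function is smooth on $x\neq0$ and homogeneous of degree zero. Denote its Jacobian by $\dot\kappa_j$. For $y\in\mathcal R_j$, put $x=\Pi_jy$ and $J=\Pi_j\dot\kappa_j(x)$. With adj denoting the adjugate matrix, define the polynomials

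$$\begin{aligned}
\Delta(s)&=\sum_{k=0}^p\Delta_ks^k=\det(I_p-sJ),\\
v(s)&=\sum_{k=0}^pv_ks^k=\Delta(s)\kappa_j(x)+s\,\dot\kappa_j(x)\operatorname{adj}(I_p-sJ)\,\Pi_j\kappa_j(x).
\end{aligned} \tag{3.2}$$

**A measure of instability.** Let $\Xi_j(x)=[\kappa_j(x),\,|x|\dot\kappa_j(x)]$, a matrix with $p+1$ columns. Set

$$\omega_{jj}=\eta^2+\sup_x\|\Pi_j\Xi_j(x)\|_{\rm op},\qquad \omega_{ij}=\eta^2+\sup_x|\text{row}_j\,\Xi_j(x)-\text{row}_i\,\Xi_j(x)|\quad(i\ne j).$$

On $\mathcal R_j$, let $q_j=\omega_{jj}/|x|$, let $q_i=\omega_{ij}/(y_j-y_i)$ for $i\ne j$, and define

$$b(y)=K\Big(\nu^r+\sum_{i\in\mathcal N}q_i^r\Big)^{1/r},\qquad r=\log_2(N+1). \tag{3.3}$$

The constant $K$ is given by Lemma A.2 and depends only on $\alpha$ and $p$. The scale $b$ is large when the fit is weak or a competing index nearly wins.

**The critical value.** Let $H(t)=\tfrac12+\tfrac12t(1+t^2)^{-1/2}$. For $b>0$, put

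$$H_b(t)=H\Big(\frac{t-t_b}{b}\Big),\qquad g_b(t)=e^{t^2/2}\int_t^\infty[H_b(s)-a]e^{-s^2/2}ds,$$

where $t_b$ is chosen so that $H_b$ has mean $a$ under the standard normal law. Thus $g_b$ solves the equation of Stein (1972),

$$tg_b-g_b'=H_b-a.$$

Let $\chi(s)=\cos^2(\pi s/2)1_{|s|\le1}$, and let $\chi_l(y)=\chi(\log_2b(y)-l)$ for $l\in\mathbb Z$. These weights sum to one. Define

$$F_a(y,t)=\sum_{l\in\mathbb Z}\sum_{k=0}^p\Big\{\chi_l\,\Delta_k\,H^{(k)}_{2^l}(t)-(v_k^T\nabla\chi_l)\,g^{(k)}_{2^l}(t)\Big\}. \tag{3.4}$$

At most two values of $l$ contribute at any $y$.

Let $\hat F_a$ be the same function with $\mathbb P_n[\hat\psi\hat\phi]$ in place of $P[\psi\phi]$. By Lemma A.2, $\hat F_a(\hat y,\cdot)$ is a continuous distribution function. Draw $Q_a$ from it by inversion, using one uniform variable for all three levels, and set

$$\hat L_a=\hat V(\hat d_n)-Q_a\hat\sigma/\sqrt n .$$

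If some ingredient is undefined, which happens with probability tending to zero, set $\hat L_a=0$.

Assumptions (B1)–(B3) in the Appendix are moment, nondegeneracy, entropy and anti-concentration conditions on a class $\mathcal P$ of distributions. Assumption (B4) is the corner condition, and is checked for several models in Section 4. None of them requires a nonzero treatment effect or an identifiable parameter. Let $\mathcal W_P$ consist of the functions $w:\mathcal J\to[0,1]$ with $|w(i)-w(j)|\le\|e_i-e_j\|$.

**Theorem 1.** *Let $\hat d_n$ be the least squares policy for model (2.1), let $\hat V$ be $\hat V_I$ or $\hat V_L$, and suppose (B1)–(B3) hold.*

(a) *We have*

$$\sup_{P\in\mathcal P}\sup_{w\in\mathcal W_P}\Big|E\big[w(\hat\jmath)\big(1_{V(\hat d_n)<\hat L_a}-a\big)\big]\Big|\to0 .$$

*Moreover, $\hat L_a-V(\hat d_n)=O_p(n^{-1/2}\eta^{-3})$ uniformly over $\mathcal P$.*

(b) *If (B4) also holds, there is a constant $C$ such that, for all $L\ge1$,*

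$$\limsup_{n\to\infty}\sup_{P\in\mathcal P}\mathrm P\big(\sqrt n\,|\hat L_a-V(\hat d_n)|>L\big)\le C/L .$$

(c) *Suppose (B4) holds and fix $P\in\mathcal P$. Let $\mathcal T$ be a compact metric space, and let $U_j$ and the functions $\pi_j$ in (B4) be $L_2(P)$-continuous in $j$. If $\theta_0=\arg\min_\theta\|T-f_\theta\|$ is unique and $P(f_{\theta_0}(X)=0)=0$, then*

$$\hat L_a=\hat V(\hat d_n)-z_a\hat\sigma/\sqrt n+o_p(n^{-1/2}),$$

*where $z_a$ is the upper $a$-quantile of the standard normal law.*

**Remark 1.** Taking $w=1$ in (a) gives exact marginal error rates in the limit. Other weights show that the error rates remain exact locally in the selected index. Limiting exactness alone would be easy to obtain, by adding noise of slowly diverging scale to $S_n$. The substance of the theorem is that (a) holds together with (b) and (c).

**Remark 2.** The order $1/L$ in (b) cannot in general be improved by any procedure satisfying (a). This is the phenomenon behind the infinite expected widths found by Kivaranovic and Leeb (2021) and Hoff and Tokdar (2025).

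To see it, take $p=1$, $U_1=1$, $U_2=-1$ and $m=0$. Under $\mathrm P_h$, let $Y=Ah/\sqrt n+\epsilon$ with $\epsilon$ standard normal. Then $\xi=\sqrt n\,\mathbb P_n\Gamma\sim N(h,1)$ and $\hat d_n=\operatorname{sign}(\xi)$. Property (a), with $w(j)=(1+e_j)/2$, gives

$$\mathrm P_{-L}(\xi>0,\ \sqrt n\hat L_a\le-L)\to(1-a)\Phi(-L).$$

On $\{\xi>0\}$ we have $d\mathrm P_0/d\mathrm P_{-L}\ge e^{L^2/2}$. Under $\mathrm P_0$ the value is zero, so the scaled error is at least $L$ in size with limiting probability at least $(1-a)e^{L^2/2}\Phi(-L)$. This is of order $1/L$.

**Prediction intervals.** Lemma A.2 shows that $\hat L_{\alpha/2}\le\hat L_{1-\alpha/2}$. Under (B1)–(B3), the interval $\hat I_n=[\hat L_{\alpha/2},\hat L_{1-\alpha/2}]$ is asymptotically equal-tailed, and

$$\sup_{P\in\mathcal P}\big|\mathrm P(V(\hat d_n)\in\hat I_n)-(1-\alpha)\big|\to0 .$$

Likewise, $\hat L_{1/2}$ is uniformly asymptotically median-unbiased for $V(\hat d_n)$. Under (B4), the width of $\hat I_n$ is uniformly $O_p(n^{-1/2})$. Under the conditions of (c), $\hat I_n$ agrees to first order with the interval of McKeague and Qian (2014).

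## 4. Examples

Our main example is the point impact model $f_\theta(X)=\gamma+\beta X(\tau)$, with $\tau$ ranging over all of $[0,1]$. Let $X$ be a centered Gaussian process with

$$\operatorname{Cov}(X(s),X(t))=\exp(-|(s-t)/\ell|^\varsigma),\qquad \ell>0,\quad 0<\varsigma<2, \tag{4.1}$$

and let

$$Y=a_0+\int X\,d\lambda_0+A\Big(a_1+\int X\,d\lambda_1\Big)+\epsilon . \tag{4.2}$$

Here $\lambda_0,\lambda_1$ are signed measures, and $\epsilon\sim N(0,\sigma^2)$ is independent of $(X,A)$. This family includes zero and arbitrarily weak treatment effects, several tied points of impact, and diffuse effects for which the model is wrong. The simulation scenarios of McKeague and Qian (2014) have this form, with $\varsigma=1$.

A second example is direct value search (Zhang et al. (2012)). Take $p=1$, and let $U_\tau=d_\tau(X)\in\{-1,1\}$ run through a class of policies. Least squares then maximizes the estimated value $\mathbb P_n[Y+d\,\Gamma]$ over $d\in\{\pm d_\tau\}$. The class may be generated by a nonlinear functional model; see Remark A.1.

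A third example has $\mathcal T$ finite. It covers B-spline models, for which $\mathcal T$ is a single point, and area impact models with a fixed list of locations and bandwidths.

Below, $I_j(x,x')$ is the indicator that $d_{j,x}(X)\neq d_{j,x'}(X)$.

**Proposition 1.** *Fix $M_0<\infty$. In each of the following cases, (B1)–(B4) hold for a suitable constant $M$, and $\pi_j$ is $L_2(P)$-continuous whenever $U_j$ is.*

(i) *The point impact model is fitted on $[0,1]$. The class $\mathcal P$ consists of the laws (4.1)–(4.2) with $\ell,\varsigma$ fixed, $|a_k|+\|\lambda_k\|_{TV}\le M_0$ and $1/M_0\le\sigma^2\le M_0$. The working main effect is $m(X)=m_0+\int m_1(t)X(t)\,dt$, with $m_1$ integrable.*

(ii) *Direct value search is used, (B1) and (B2) hold, and $E(Y^2|X)+m(X)^2\le M_0$.*

(iii) *The set $\mathcal T$ is finite, (B1) and (B3) hold, $\|e_i-e_j\|\ge1/M_0$ for $i\ne j$, and $P[G^4I_j(x,x')]\le M_0|x-x'|$ for unit vectors $x,x'$. Here $G$ is the envelope in (B1).*

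The last condition in (iii) holds if $\mathbf e_j/|\mathbf e_j|$ has a uniformly bounded density on the sphere under the weighted measure $G^4dP$.

## 5. Discussion

For the models in Proposition 1, neither decisiveness nor identifiability is needed for asymptotically exact assessment at the usual rate. Roughness of the predictor is helpful here. It makes the criterion so sharply peaked that small shifts in the directions correlated with the assessment error do not move the selected location.

Theorem 1 does not cover everything in the theorem of McKeague and Qian (2014). We use no penalty, allow one indexed feature, assume more moments, and exclude atoms on decision boundaries through (B3). When $U_\tau$ varies smoothly over a continuum, as in an area impact model with a smooth kernel, (B4) cannot be expected to hold. Part (a) still gives exact limiting coverage, but our width bound then exceeds $n^{-1/2}$ by a factor that can be made to diverge arbitrarily slowly.

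The results are asymptotic and the intervals are randomized. We have not optimized $K$ or studied finite-sample performance, and near a tie a conservative interval may well be shorter. Finding the shortest exact intervals is an open problem, as is the extension to several stages of treatment.

## Appendix: Assumptions and Proofs

**Assumptions.** The following hold for all $P\in\mathcal P$, with one constant $M\geq1$.

**(B1)** The envelope $G=1+|Y|+|m(X)|+|U|+\sup_\tau|U_\tau|$ satisfies $PG^8\le M$. Also, $\operatorname{Var}(Y|X,A)\ge1/M$, and the second-moment matrix of $(U,U_\tau)$ has eigenvalues at least $1/M$ for every $\tau$.

**(B2)** For each $s\in(0,1]$ there is a known partition of $\mathcal T$, not depending on $P$, into at most $Ms^{-M}$ cells. Each cell satisfies $\big\|\sup_{\tau,\tau'\in\text{cell}}|U_\tau-U_{\tau'}|\big\|\le s$.

**(B3)** $P(|\gamma^TU+\beta U_\tau|\le s)\le Ms^{1/M}$ for all $s>0$, all $\tau$, and all unit vectors $(\gamma,\beta)$.

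For the corner condition, let $\mathcal G_j=\sigma(A,Y,m(X),U,U_j)$ and $G_j=1+|Y|+|m(X)|+|U|+|U_j|$.

**(B4)** There are functions $\pi_j(X)$, $j\in\mathcal J$, with $\|\pi_j\|\le M$ and with $L_2(P)$ covering numbers at most $Ms^{-M}$ at radius $s\leq1$. With $D_{ij}=P[\pi_j(e_j-e_i)]$, we have for all $i,j\in\mathcal J$ and all unit vectors $x,x'$,

$$P[G_j^3I_j(x,x')]\le M|x-x'|,$$

$$P\Big[G_j^2\big\{|E(e_j-e_i|\mathcal G_j)|+(e_j-e_i)^2\big\}I_j(x,x')\Big]\le D_{ij}|x-x'| .$$

**Remark A.1.** Condition (B2) holds if $\mathcal T$ is a bounded Euclidean set and $U_\tau$ has Hölder paths, with Hölder constant uniformly bounded in $L_2$. It also holds for $U_\tau=\operatorname{sign}(\tilde U_\tau)$ if $\tilde U_\tau$ has such paths and $P(|\tilde U_\tau|\le s)\le Ms^{1/M}$; the argument is the one for (A.11) below. For the point impact model, (B2) and (B3) play the roles of (A2′)–(A4′) in McKeague and Qian (2014).

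**Remark A.2.** Condition (B4) asks that $i\mapsto P[\pi_je_i]$ have a peak at $j$ sharp enough to dominate the predictable part of $e_j-e_i$. The functions $\pi_j$ may depend on $P$ and are not used to compute the interval.

Throughout, $c$ and $C$ are positive constants depending only on $M,p,\alpha$ and $\varpi$. They may change from line to line. We use three standard results.

- *Bracketing* (van der Vaart (1998, Lemma 19.34 and Corollary 19.35)). Let a class have envelope $F$, $L_2$ bracketing numbers $N_{[\,]}$ and bracketing integral $J_{[\,]}$. Then $E\sup|\mathbb G_nf|\le CJ_{[\,]}(\|F\|)$. If all its members have norm less than $s$, then $E\sup|\mathbb G_nf|\le C\{J_{[\,]}(s)+\sqrt nP[F1_{F>\sqrt n\,s'}]\}$, where $s'=s/(1\vee\log N_{[\,]}(s))^{1/2}$.
- *Dudley's bound* (van der Vaart and Wellner (1996, Corollary 2.2.8)). Suppose a separable centered Gaussian process has bounded variances and covering numbers at most $Cs^{-C}$ in its standard deviation metric. Then its expected supremum is at most $C$, and its expected modulus of continuity at $s\le1$ is at most $Cs^{1/2}$.
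- *Yurinskii's coupling* (Pollard (2002, Chapter 10)). Consider a sum of independent centered $k$-vectors whose third absolute moments add up to $\beta_3$. It can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3s$ with probability at most $CB(1+|\log B|/k)$, where $B=\beta_3ks^{-3}$.

**Proof of Theorem 1.** To prove the uniform statements we work along an arbitrary sequence $P=P_n\in\mathcal P$ and $w=w_n\in\mathcal W_{P_n}$. Note that $\log N\le C/\eta$, that $N$ and $1/\delta$ are $n^{o(1)}$, and that

$$\eta\max_i|\zeta_i|=O_p(\eta^{1/2}).$$

*Step 1: a Gaussian counterpart.* Let $\mathcal U$ be an $\eta$-net of the unit sphere of $\mathbb R^p$, with at most $C\eta^{-p}$ points. The vector formed by $\mathbb G_n\psi$ and $\mathbb G_n\phi_{j,u}$, for $j\in\mathcal N$ and $u\in\mathcal U$, has dimension $n^{o(1)}$. The underlying functions have bounded third moments. Yurinskii's coupling therefore gives a Gaussian vector $(Z,(W_{j,u}))$ with the same covariance, at distance $O_p(n^{-1/7})$. We take the coupling to be independent of the analyst's randomization.

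Put $h_0=\sqrt n\mu_0$ and $h_i=\sqrt n\sup_{j\in\text{cell}(i)}\mu_j$. Let $y_0=h_0+Z_0$ and $y_i=h_i+Z_i+\eta\zeta_i$. Lemma A.4(i)–(iii) gives

$$|\hat y-y|_\infty=O_p(\delta^c). \tag{A.1}$$

Write $\epsilon=Y-E(Y|X,A)$. For every $j$, including $j=0$,

$$\psi_j=A\epsilon\,e_j+\text{a function of }(X,A). \tag{A.2}$$

Hence $\operatorname{Var}Z_0\succeq I/M$ and $\operatorname{Var}Z_i\ge1/M$. Because the $\zeta_i$ are independent of $Z$, the matrix $\Omega=\operatorname{Var}(y)$ is nonsingular. Define $j^*$ by $y\in\mathcal R_{j^*}$, and let $x=\Pi_{j^*}y$.

*Step 2: separation.* We first show that

$$\mathrm P(|x|\le s)\le C(s+\eta). \tag{A.3}$$

For $N=1$, this follows from the variance bound in Step 1. Otherwise take representatives $i,i'$ with the same $\tau$ and opposite signs. Then

$$|x|\ge\max(y_i,y_{i'})\ge|\sqrt n\mu_i+Z_i|-\eta(|\zeta_i|+|\zeta_{i'}|),$$

and (A.3) follows because $Z_i$ has a bounded density.

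Now let $\pi_j(X)$ be any family that is bounded in $L_2(P)$, has polynomial covering numbers, and satisfies $D_{ij}=P[\pi_j(e_j-e_i)]\ge0$. Let $B_j^\circ$ be the Gaussian counterpart of $\mathbb G_n[\pi_jA\epsilon/\operatorname{Var}(Y|X,A)]$, defined jointly with $Z$. Put $B_j=B_j^\circ+\eta\zeta_j$. By (A.2), for $i\neq j$,

$$\operatorname{Cov}(B_j,y_j-y_i)=D_{ij}+\eta^2 .$$

Also $\operatorname{Var}(B_j^\circ-B_i^\circ)\le M\|\pi_j-\pi_i\|^2$ and $\operatorname{Var}B_j\le C$. Dudley's bound gives $E\max_{j\in\mathcal N}B_j\le C$. By Lemma A.1,

$$R=\min_{i\in\mathcal N\setminus\{j^*\}}\frac{y_{j^*}-y_i}{D_{ij^*}+\eta^2}\quad\text{satisfies}\quad \mathrm P(R\le s)\le Cs. \tag{A.4}$$

The choice $\pi_j=2e_j$ is always available, and gives $D_{ij}=\|e_j-e_i\|^2$.

*Step 3: the assessment error.* Let $i$ represent the cell containing $\hat\jmath$. This cell has the largest supremum of $\hat\mu$, so (A.1) shows that $y_{j^*}-y_i$ and $|\hat x-x|$ are $O_p(\eta^{1/2})$. Using (A.3), and (A.4) with $\pi_j=2e_j$, we obtain

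$$\|e_{\hat\jmath}-e_{j^*}\|+\big|\hat x/|\hat x|-x/|x|\big|=O_p(\eta^{1/4}). \tag{A.5}$$

Let $u\in\mathcal U$ be nearest to $x/|x|$. Lemma A.4(ii)–(iv) and the coupling give $S_n=W_{j^*,u}+O_p(\eta^c)$.

Write $\kappa_j^\circ(x')=P[\psi\phi_{j,x'}]$ and $|\kappa|_*^2=\kappa^T\Omega^{-1}\kappa$. Since $(j^*,u)$ is a function of $y$,

$$W_{j^*,u}=\kappa_{j^*}^\circ(u)^T\Omega^{-1}(y-h)+\big(1-|\kappa^\circ_{j^*}(u)|_*^2\big)^{1/2}Z',$$

with $Z'$ standard normal and independent of $y$. Define $S$ by the same formula with $\kappa_{j^*}(x)$ in place of $\kappa^\circ_{j^*}(u)$. This is legitimate because $|\kappa_j^\circ|_*\le1$ and $\kappa_j$ is an average of values of $\kappa_j^\circ$.

By Bessel's inequality,

$$|\kappa_j^\circ(x')-\kappa_{j'}^\circ(x'')|_*\le\|\phi_{j,x'}-\phi_{j',x''}\|.$$

The points averaged in $\kappa_{j^*}(x)$ lie within $2\eta$ of $u$. By Lemma A.4(ii), the coefficients of $Z'$ in the two formulas differ by at most $C\eta^c$. Dudley's bound, applied to the process $(j,x')\mapsto\kappa_j^\circ(x')^T\Omega^{-1}(y-h)$, shows that the first terms differ by $O_p(\eta^c)$. Thus

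$$S_n=S+O_p(\eta^c). \tag{A.6}$$

*Step 4: the estimated critical value.* By (A.3) and (A.4), with probability tending to one, $|x|$ and all the gaps $y_{j^*}-y_i$ exceed $\eta^3$. By (A.1), we may also assume that $\hat y\in\mathcal R_{j^*}$. Call a quantity *negligible* if it is $O_p(\delta^c\eta^{-C})$. Such a quantity is of smaller order than every power of $\eta$.

On the unit sphere, the entries of $\kappa_j$ and of its first two derivatives are at most $C\eta^{-2}$. By Lemma A.4(i), the entries of $\hat\kappa_j-\kappa_j$ and of its first derivative are uniformly negligible there. Also $\eta^2\le\omega_{ij}\le C/\eta$. It follows that $\Delta_k$ and the entries of $v_k$ are $O(\eta^{-C})$. It also follows that replacing $(\kappa,y)$ by $(\hat\kappa,\hat y)$ changes these quantities, and all the $\log q_i$, by uniformly negligible amounts.

Next,

$$v_k^T\nabla\log b=\sum_{i\in\mathcal N}(Kq_i/b)^r\,v_k^T\nabla\log q_i .$$

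The weights $(Kq_i/b)^r$ sum to at most one. Their logarithms, and $\log b$, change negligibly because $r\le C/\eta$. The factor $v_k^T\nabla\log q_i$ equals $-(v_{k,j^*}-v_{k,i})/(y_{j^*}-y_i)$ for $i\neq j^*$, and $-x^T\Pi_{j^*}v_k/|x|^2$ for $i=j^*$. It is $O(\eta^{-C})$ and changes negligibly.

Since $\chi$ and $\chi'$ are Lipschitz, all the coefficients in (3.4) change negligibly. The functions of $t$ that they multiply are bounded by $C\nu^{-p-1}$, by (A.8). Writing $\hat b$ for the estimated scale at $\hat y$, we conclude that

$$\sup_t|\hat F_a(\hat y,t)-F_a(y,t)|=o_p(1),\qquad \hat b/b(y)=1+o_p(1). \tag{A.7}$$

*Step 5: proof of (a).* Given the data and $\zeta$, the probability that $V(\hat d_n)<\hat L_a$ is $\hat F_a(\hat y,S_n)$. By Lemma A.2, $F_a(y,\cdot)$ is Lipschitz with constant $C/\nu$. Since $\eta^c/\nu\to0$, (A.5)–(A.7) give

$$w(\hat\jmath)\,[\hat F_a(\hat y,S_n)-a]=w(j^*)\,[F_a(y,S)-a]+o_p(1).$$

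All terms are bounded, and the main term on the right has mean zero by Lemma A.3. This proves the first assertion.

Lemma A.2 also gives

$$\mathrm P(|Q_a-z_a|>L\mid\text{data},\zeta)\le C\min(1,\hat b^2/L^2).$$

From (A.3), (A.4) and $\omega_{ij}\le C/\eta$, we have $b(y)=O_p(\eta^{-3})$. The second assertion now follows from (A.7) and Lemma A.4(iv).

*Step 6: proof of (b).* Fix $i,j$ and unit vectors $x',x''$, and write $e=e_j-e_i$ and $I=I_j(x',x'')$. For opposite vectors, $I=1$ almost surely by (B3). So (B4) also holds with the indicator omitted and $|x-x'|$ replaced by 2. In particular, $|\mu_j-\mu_i|=|P[\Gamma e]|\le2D_{ij}$. By (2.2),

$$\psi_j-\psi_i=(\Gamma-\mu_0^Te_0-\mu_ie_j)\,e+\tfrac12\mu_ie^2-\tfrac12(\mu_j-\mu_i)(e_j^2+1).$$

The function $\phi_{j,x'}$ is $\mathcal G_j$-measurable and bounded by $CG_j$. The first inequality in (B4) shows that $V(d_{j,x'})$ and the variance of (3.1) are Lipschitz in $x'$. That variance is at least $2/M$ (see the proof of Lemma A.4), so

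$$|\phi_{j,x'}-\phi_{j,x''}|\le CG_j(I+|x'-x''|).$$

Conditioning on $\mathcal G_j$ in the term that is linear in $e$, and applying (B4), we get

$$|P[(\psi_j-\psi_i)\phi_{j,x'}]|\le CD_{ij},\qquad |P[(\psi_j-\psi_i)(\phi_{j,x'}-\phi_{j,x''})]|\le CD_{ij}|x'-x''|.$$

Similarly, $\Pi_j\kappa_j^\circ$ is bounded and Lipschitz on the sphere, because $|\psi_0|+|\psi_j|\le CG_j^2$. Smoothing preserves these bounds up to constants. Hence $\omega_{ij}\le C(D_{ij}+\eta^2)$ for $i\neq j$, and $\omega_{jj}\le C$.

The norm in (3.3) is at most twice its largest entry. With $R$ formed from the $\pi_j$ of (B4), we therefore have

$$b(y)\le C\max(\nu,\ 1/|x|,\ 1/R).$$

By (A.3) and (A.4), $\mathrm P(b(y)>s)\le C/s+C\eta$ for all $s>0$ and large $n$. Consequently

$$E\min(1,b(y)^2/L^2)=\int_0^1\mathrm P(b(y)>L\sqrt t)\,dt\le C/L+C\eta .$$

Combining this with (A.7), the tail bound for $Q_a$ and Lemma A.4(iv) proves (b).

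*Step 7: proof of (c).* The smallest population error at index $j$ is $\|T\|^2-|\mu_0|^2-\mu_j^2$. If $\mathcal T$ has more than one point, uniqueness of $\theta_0$ means that $\mu_j^2$ has a positive maximum attained at a single $\tau$. In all cases, then, $\mu_j$ has a unique maximizer $j_0\in\mathcal J$.

By Lemma A.4(i) and (A.5), both $\mu_{\hat\jmath}$ and $\mu_{j^*}$ tend to $\mu_{j_0}$ in probability. Compactness and continuity give $j^*\to j_0$ in probability. Also $|x|/\sqrt n\to\|f_{\theta_0}\|>0$.

By Dudley's bound and the continuity of $\pi_j$, we have $B_{j^*}-B^\circ_{j_0}\to0$ in probability, and the corresponding variances converge. For every $s>0$, Lemma A.1 and Fatou's lemma yield

$$\liminf_n\mathrm P(R>s)\ge E\exp\big(-sB^\circ_{j_0}-\tfrac12s^2\operatorname{Var}B^\circ_{j_0}\big)=1.$$

Thus $b(y)\to0$ in probability by Step 6. The tail bound for $Q_a$ gives $Q_a\to z_a$ in probability, which proves (c). ∎

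The first lemma is a quantitative version of the uniqueness of Gaussian maximizers (Kim and Pollard (1990, Lemma 2.6)). It rests on the Cameron–Martin shift. Related exponential functionals appear in Vitale (1996).

**Lemma A.1.** *Let $(y_j,B_j)_{j\in\mathcal N}$ be a finite jointly Gaussian family. Let each $B_j$ be centered with variance $\sigma_j^2$, and suppose $c_{ij}=\operatorname{Cov}(B_j,y_j-y_i)>0$ for $i\ne j$. Let $j^*$ maximize $y_j$, and put $R=\min_{i\ne j^*}(y_{j^*}-y_i)/c_{ij^*}$, with $\min\emptyset=\infty$. Whatever the means of the $y_j$, for $s>0$,*

$$\mathrm P(R>s)=E\exp\big(-sB_{j^*}-\tfrac12s^2\sigma_{j^*}^2\big)\ge1-sE\max_jB_j-\tfrac12s^2\max_j\sigma_j^2 .$$

**Proof.** Ties have probability zero, since $c_{ij}>0$ forces $\operatorname{Var}(y_j-y_i)>0$. Fix $j$. Changing measure by the density $\exp(-sB_j-s^2\sigma_j^2/2)$ preserves covariances and lowers the mean of $y_j-y_i$ by $sc_{ij}$. Hence

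$$E\big[1_{j^*=j}\exp(-sB_j-\tfrac12s^2\sigma_j^2)\big]=\mathrm P(y_j-y_i>sc_{ij}\text{ for all }i\neq j)=\mathrm P(j^*=j,\ R>s).$$

Sum over $j$, and use $e^{-t}\ge1-t$. ∎

**Lemma A.2.** *There is $K=K(\alpha,p)$ with the following property, for any $N$ and any smooth functions $\kappa_j$ that are homogeneous of degree zero. For $y\in\mathcal R_j$ and $b=b(y)$, the function $F_a(y,\cdot)$ is a distribution function with a positive density bounded by $Cb^2/(b+|t-z_a|)^3$. Moreover, $F_{\alpha/2}\le F_{1-\alpha/2}$.*

**Proof.** *Bounds on $H_b$ and $g_b$.* Write $z=z_a$ and $\rho_b(t)=b^2/(b+|t-z|)^3$. Let $Z'$ be standard normal, and let $\xi\sim H$ be independent of it; note that $E|\xi|=1$. Then $t_b$ is the upper $a$-quantile of $Z'-b\xi$.

We have $|t_b-z|\le Cb$. For small $b$ this follows from $|1-\Phi(t_b)-a|\le b$, and for the remaining $b$ from Markov's inequality. The bounded solution of Stein's equation has the usual representation

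$$g_b(t)=\int_0^1EH_b'\big(ut+\sqrt{1-u^2}\,Z'\big)\,du.$$

For the finitely many orders of derivative that we need, it follows that

$$H_b'\asymp\rho_b,\qquad |H_b^{(k)}|\le\frac{Cb^2}{(b+|t-z|)^{k+2}}\ \ (k\ge1),\qquad |g_b^{(k)}|\le Cb^{-k-1}\ \ (k\ge0). \tag{A.8}$$

Put $\bar H=H_b-H_{2b}$ and $\bar g=g_b-g_{2b}$. The function $\bar H$ vanishes at $\pm\infty$, so it obeys the middle bound in (A.8) for $k=0$ as well. We claim that

$$|\bar g|\le\frac{Cb(1+b)}{(1+b+|t|)^3},\qquad |\bar g^{(k)}|\le Cb^{-k}\rho_b\quad(k\ge1). \tag{A.9}$$

Let $t_*=1+2|z|$, and consider three cases.

1. If $t\ge\max(b,t_*)$, differentiate $\bar g(t)=\int_0^\infty\bar H(t+s)e^{-ts-s^2/2}ds$. This gives $|\bar g^{(k)}|\le Cb^2|t|^{-k-3}$ for $k\ge0$, which implies (A.9). Since $E\bar H(Z')=0$, the mirror-image formula handles $t\le-\max(b,t_*)$.
2. If $b\ge t_*$ and $|t|\le b$, then $\rho_b\asymp1/b$, and the last bound in (A.8) suffices.
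3. If $b\le t_*$ and $|t|\le t_*$, then $\rho_b\ge cb^2$. Thus $|\bar g|\le C\int|\bar H|\le Cb\le Cb^{-1}\rho_b$. Also $|\bar H^{(k)}|\le Cb^{-k}\rho_b$ for $k\geq0$. Now (A.9) follows by induction from $\bar g^{(k+1)}=t\bar g^{(k)}+k\bar g^{(k-1)}-\bar H^{(k)}$.

*Bounds on the coefficients.* Let $b=b(y)$ and $K\ge1$. The constants in the rest of this proof depend only on $\alpha$ and $p$, and not on $K$.

Both $\|J\|_{\rm op}$ and $|\Pi_j\kappa_j|/|x|$ are at most $q_j\le b/K$. By (3.2), $|\Delta_k|\le C(b/K)^k$, and $v_k=\Xi_j(x)u_k$ for a vector $u_k$ with $|u_k|\le C(b/K)^k$. The definition of $\omega_{ij}$ gives

$$|v_k^T\nabla\log q_i|\le q_i|u_k|\le(b/K)|u_k|\qquad\text{for every } i.$$

Since $\nabla\log b$ is a combination of the $\nabla\log q_i$ with nonnegative weights summing to at most one,

$$\Delta_0=1,\qquad|\Delta_k|\le C(b/K)^k,\qquad|v_k^T\nabla\chi_l|\le C(b/K)^{k+1}. \tag{A.10}$$

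*Monotonicity.* Choose $l$ with $2^l\le b<2^{l+1}$. Only $l$ and $l+1$ contribute to (3.4), and $\nabla\chi_{l+1}=-\nabla\chi_l$. The functions $g$ therefore enter only through $g_{2^l}-g_{2^{l+1}}$. Put $F_a^\circ=\chi_lH_{2^l}+\chi_{l+1}H_{2^{l+1}}$. Then (A.8)–(A.10) give

$$|\partial_t(F_a-F_a^\circ)|\le\frac CK\rho_b,\qquad |F_a-F_a^\circ|\le\frac CK\Big\{b\rho_b+\frac{b^2(1+b)}{(1+b+|t|)^3}\Big\}.$$

Since $F_a^\circ$ is a distribution function with density of order $\rho_b$, the first assertion follows for large $K$.

*Ordering.* Now let $t_b$ refer to $a=\alpha/2$. The location for $1-\alpha/2$ is then $-t_b$. The density of $Z'-b\xi$ is symmetric and bounded by $\min(1,1/b)$, so $t_b\asymp1+b$. The difference between the two versions of $H_b$ is

$$\int_{-t_b}^{t_b}b^{-1}H'((t-s)/b)\,ds.$$

Using the whole range, this is at least $cb^2(1+b)/(1+b+|t|)^3$. Using a piece of length $cb$ at either end, it is at least $cb\rho_b$ for either level. These lower bounds carry over to $F^\circ_{1-\alpha/2}-F^\circ_{\alpha/2}$, and for large $K$ they exceed the sum of the two corrections. ∎

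The next identity comes from differentiating a Gaussian change of variables. The idea of weighting a nonlinear Gaussian shift by its Jacobian determinant is classical; see Ramer (1974).

**Lemma A.3.** *Let $y\sim N(h,\Omega)$ with $\Omega$ nonsingular. On $\mathcal R_j$, write $\kappa=\kappa_j(\Pi_jy)$, and suppose that $\kappa^T\Omega^{-1}\kappa\le1$ and*

$$S\mid y\sim N\big(\kappa^T\Omega^{-1}(y-h),\ 1-\kappa^T\Omega^{-1}\kappa\big).$$

*Then $E[1_{y\in\mathcal R_j}\{F_a(y,S)-a\}]=0$ for every $h$.*

**Proof.** Fix $l$, and extend $\chi_l$ by zero outside $\mathcal R_j$. Since every $\omega_{ij}$ is positive, the support of $\chi_l$ is at a positive distance from the complement of $\mathcal R_j$. The extension is continuously differentiable, with bounded gradient. On its support, $\kappa$ and its first two derivatives are bounded.

Let $D\kappa=\dot\kappa_j\Pi_j$ be the Jacobian in $y$. The Sylvester and Woodbury identities give

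$$\Delta(s)=\det(I-sD\kappa),\qquad v(s)=\operatorname{adj}(I-sD\kappa)\,\kappa .$$

The columns of the adjugate of a Jacobian matrix are divergence-free (Piola's identity; Evans (2010, Section 8.1)). Applying this to the map $y\mapsto y-s\kappa$ yields

$$\operatorname{div}v(s)=\operatorname{tr}[\operatorname{adj}(I-sD\kappa)D\kappa]=-\Delta'(s).$$

Let $\varphi_\Omega$ be the $N(0,\Omega)$ density, and for complex $s$ put

$$\varphi_s(y)=\varphi_\Omega(y-h-s\kappa)=\varphi_\Omega(y-h)\,E(e^{sS-s^2/2}\mid y).$$

Since $(I-sD\kappa)v(s)=\Delta(s)\kappa$, the chain rule gives $v(s)^T\nabla\varphi_s=-\Delta(s)\,\partial_s\varphi_s$. Therefore

$$\partial_s[\Delta(s)\varphi_s]=-\operatorname{div}[\varphi_sv(s)].$$

Multiply by $\chi_l$ and integrate by parts. Gaussian decay removes the boundary terms, leaving

$$E\big[\chi_l\{\Delta'(s)+(S-s)\Delta(s)\}e^{sS}\big]=E\big[v(s)^T\nabla\chi_l\;e^{sS}\big].$$

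For $g(t)=e^{st}$, this says that

$$E\sum_{k=0}^p\Big\{\chi_l\Delta_k\,(tg-g')^{(k)}(S)-(v_k^T\nabla\chi_l)\,g^{(k)}(S)\Big\}=0 .$$

Taking $s$ imaginary and using Fourier inversion extends the identity to smooth $g$ with compact support. Since $E|S|<\infty$, truncation extends it to smooth $g$ that are bounded together with their first $p+1$ derivatives.

Take $g=g_{2^l}$, so that $tg-g'=H_{2^l}-a$, and sum over $l$. At most two summands are nonzero at any $y$, and they are uniformly bounded by (A.8) and (A.10). The sum can thus be taken inside the expectation, where it equals $1_{y\in\mathcal R_j}\{F_a(y,S)-a\}$. ∎

**Lemma A.4.** *Under (B1)–(B3), the following hold along any sequence in $\mathcal P$, uniformly in the indices and in unit vectors $x,x'$.*

(i) *For $i\in\{0\}\cup\mathcal J$, we have $\sqrt n(\hat\mu_i-\mu_i)=\mathbb G_n\psi_i+O_p(n^{-1/2})$ with $\mathbb G_n\psi_i=O_p(1)$, and $\mathbb P_n[\hat\psi_i\hat\phi_{j,x}]=P[\psi_i\phi_{j,x}]+O_p(n^{-c})$.*

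(ii) *We have $\|e_j-e_{j'}\|\le C\|U_j-U_{j'}\|$ and*
$$\|\psi_j-\psi_{j'}\|+\|\phi_{j,x}-\phi_{j',x'}\|\le C(\|e_j-e_{j'}\|+|x-x'|)^c.$$

(iii) *If $s_n\le1$ and $1/s_n=n^{o(1)}$, then the modulus of continuity of $\mathbb G_n$ over the functions $\psi_j$ and $\phi_{j,x}$, at $L_2(P)$ distance $s_n$, is $O_p(s_n^{1/2})$.*

(iv) *On $\{\hat x\ne0\}$, we have $S_n=\mathbb G_n\phi_{\hat\jmath,\hat x}+O_p(\delta^c)$. Also $E\sup_{j,x}|\mathbb G_n\phi_{j,x}|\le C$, and $c\le\hat\sigma\le C$ with probability tending to one.*

**Proof.** Let $f=x^T\mathbf e_j$, and let $O\geq0$ be a random variable with $\|O\|\le s\le1$. By (B1), (B3) and Markov's inequality,

$$P(|f|\le O)\le P(|f|\le s^{1/2})+s\le Cs^c. \tag{A.11}$$

This bounds the probability that a perturbation of size at most $O$ can change the sign of $f$.

Let $\mathcal F$ be the class of functions $\mathsf p_1+\mathsf p_2\operatorname{sign}(\gamma^TU+\beta U_\tau)$, with $(\gamma,\beta)$ a unit vector. Here $\mathsf p_1,\mathsf p_2$ are polynomials of degree at most three in $(Y,m,U,U_\tau,U_{\tau'})$, whose coefficients may depend on $A$ and are bounded by a large constant.

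Partition the indices as in (B2), and the remaining parameters into sets of diameter $s$. This gives at most $Cs^{-C}$ cells. By (A.11) and the Cauchy–Schwarz inequality, the oscillation over each cell has $L_1$ norm at most $Cs^c$. It is dominated by $CG^3$, which is bounded in $L_{8/3}$. By interpolation, its $L_2$ norm is at most $Cs^c$. Hence $\mathcal F$ has polynomial bracketing numbers, and the bracketing inequalities give

$$E\sup_{\mathcal F}|\mathbb G_nf|\le C,\qquad E\sup_{\|f-f'\|\le s}|\mathbb G_n(f-f')|\le C(s^{1/2}+n^{-1/3}s^{-2}). \tag{A.12}$$

Each function in (3.1) equals $(1+Ad)\epsilon$ plus a function of $(X,A)$, so its variance lies between $2/M$ and $C$. Thus $\mathcal F$ contains the $\psi_i$, the $\phi_{j,x}$, the products $\psi_i\phi_{j,x}$ and the squares $\phi_{j,x}^2$. This proves (iii) and the bounds on suprema of $\mathbb G_n$.

For (ii), the first bound holds because the residuals of the $U_j$ have norms bounded below. The second follows from (2.2), (3.1), (A.11) and the same interpolation.

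By (A.12), the sample second moments of $(U,U_j,\Gamma)$ have error $O_p(n^{-1/2})$ uniformly in $j$. A second-order Taylor expansion, justified by the eigenvalue bound, gives the expansion in (i). It also gives $\hat{\mathbf e}_j=(I_p+O_p(n^{-1/2}))\mathbf e_j$. By (A.11), $P(\hat d_{j,x}\ne d_{j,x})=O_p(n^{-c})$. Consequently $\hat\psi_i$ and $\hat\phi_{j,x}$ are within $O_p(n^{-c})$ of $\psi_i$ and $\phi_{j,x}$ in $L_2(P)$. Their products belong to $\mathcal F$ with probability tending to one, so (A.12) completes (i). The same argument shows that $\hat\sigma$ is within $O_p(n^{-c})$ of the norm of (3.1) at $(\hat\jmath,\hat x)$.

Finally, with $d=\hat d_n$,

$$\sqrt n[\hat V_I(d)-V(d)]=\frac{\mathbb G_n[(1+Ad)(Y-V(d))]}{\mathbb P_n[1+Ad]},\qquad \sqrt n[\hat V_L(d)-V(d)]=\mathbb G_n[Y-A\hat f_n+d\,\Gamma-V(d)].$$

The denominator is $1+O_p(n^{-1/2})$. The functions on which $\mathbb G_n$ acts lie in $\mathcal F$ with probability tending to one, and are within $O_p(n^{-c})$ of (3.1) at $(\hat\jmath,\hat x)$. Applying (A.12) with $s=\delta$ proves (iv). ∎

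**Proof of Proposition 1.** Here constants may depend on the fixed quantities in the statement.

(i) We have $e_j=\pm X(\tau)$. The paths of $X$ are Hölder continuous, with a Hölder constant that has all moments. This gives (B1) and (B2).

For (B3), let $(\gamma,\beta)$ be a unit vector and $s$ small. If $|\beta|\ge s^{1/2}$, the bounded density of $X(\tau)$ gives probability at most $Cs^{1/2}$. Otherwise $|\gamma+\beta X(\tau)|\le s$ forces $|X(\tau)|\ge cs^{-1/2}$, and Markov's inequality applies.

We turn to (B4). The indicator $I_j(x,x')$ restricts $\arctan X(\tau)$ to a set of Lebesgue measure at most $C|x-x'|$. Also $E(G_j^4|X(\tau))\le C(1+X(\tau)^4)$, and $(1+t^4)(1+t^2)e^{-t^2/2}$ is bounded. Therefore

$$P[G_j^4I_j(x,x')]\le C|x-x'| . \tag{A.13}$$

This gives the first inequality in (B4).

Let $j$ and $i$ have locations $\tau$ and $\tau'$. Put $\Lambda_{ij}=|\tau-\tau'|^\varsigma+|\tau-\tau'|$ if their signs agree, and $\Lambda_{ij}=1$ otherwise. By (4.1),

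$$\operatorname{Var}(e_j-e_i)+\sup_t|\operatorname{Cov}(e_j-e_i,X(t))|\le C\Lambda_{ij}.$$

The spectral density $\mathsf s$ of (4.1) is a symmetric stable density of index $\varsigma<2$, so $\mathsf s(\xi)\ge c(1+|\xi|)^{-1-\varsigma}$.

Given $A$, the vector $(X(\tau),m(X),Y)$ is jointly Gaussian with $X$; we omit $m(X)$ if it is constant. Its covariance matrix is uniformly nonsingular. Indeed, positivity of $\mathsf s$ and the Riemann–Lebesgue lemma rule out collinearity of $X(\tau)$ and $m(X)$. Compactness makes this uniform in $\tau$, and $Y$ contains independent noise. Gaussian regression now gives

$$|E(e_j-e_i|\mathcal G_j)|+E[(e_j-e_i)^2|\mathcal G_j]\le CG_j^2\Lambda_{ij}.$$

In view of (A.13), it remains to find functions $\pi_j$ with $D_{ij}\ge C\Lambda_{ij}$.

In the spectral representation of $X$, take the random variable corresponding to the function

$$\xi\mapsto \frac{e^{\mathrm i\xi\tau}}{\pi(1+\xi^2)\,\mathsf s(\xi)}.$$

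It is square integrable because $\int(1+|\xi|)^{\varsigma-3}d\xi<\infty$. Let $X^\dagger(\tau)$ be its projection on the closed linear span of $\{X(t):t\in[0,1]\}$. Then $P[X^\dagger(\tau)X(t)]=e^{-|t-\tau|}$, and

$$\|X^\dagger(\tau)-X^\dagger(\tau')\|^2\le C\int\min(1,\xi^2|\tau-\tau'|^2)(1+|\xi|)^{\varsigma-3}d\xi\le C|\tau-\tau'|^{2-\varsigma}.$$

For $j=(\tau,\pm1)$, set $\pi_j=\pm C_1\{X(\tau)+X^\dagger(\tau)\}$. This family is bounded and Hölder continuous in $L_2(P)$, so it has polynomial covering numbers. For equal signs,

$$D_{ij}=C_1\big\{2-e^{-|(\tau-\tau')/\ell|^\varsigma}-e^{-|\tau-\tau'|}\big\}\ge cC_1\Lambda_{ij}.$$

For opposite signs, $D_{ij}\ge2C_1$. A large $C_1$ gives (B4).

(ii) Here $e_j=U_j\in\{-1,1\}$, so (B3) is immediate. Distinct unit vectors are at distance 2, so the first inequality in (B4) follows from (B1). Since $|e_j-e_i|=(e_j-e_i)^2/2$ and $E(G_j^2|X)\le C$, the left side of the second inequality is at most $C\|e_j-e_i\|^2$. Take $\pi_j=C_1e_j$, for which $D_{ij}=C_1\|e_j-e_i\|^2/2$, with $C_1$ large.

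(iii) Condition (B2) holds with single-point cells. The left sides of both inequalities in (B4) are at most $CP[G^4I_j(x,x')]\le C|x-x'|$, and the second vanishes when $i=j$. Again take $\pi_j=C_1e_j$, so that $D_{ij}\ge C_1/(2M_0^2)$ for $i\ne j$. ∎
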